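# Optimal Target Paths on Closed Manifolds: Moser Flow Is within $O(\sqrt{\log d})$ of Optimal Transport under Nonnegative Ricci Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continuous Normalizing Flow (CNF) can be trained without simulation by matching a target probability path, built from the data through a fixed kernel. We ask how short its trajectories can be, compared with optimal transport, when the kernel is chosen before the data. We consider exact flows from the uniform prior to smooth data densities on a closed connected $d$-dimensional manifold. If the Ricci curvature is nonnegative, we prove that the trajectories of Moser Flow have root mean square length at most $C\sqrt{\log(d+1)}$ times the 2-Wasserstein distance. The constant is universal, and no bound on the data density is needed. This order is optimal: on every closed manifold, every scheme whose flux is linear in the data loses a factor $c\sqrt{\log(d+1)}$ on some data. In contrast, paths that end at the data and have $C^1$ kernels before the final time lose an unbounded factor, whichever vector field generates them. These include the heat and von Mises–Fisher paths.

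## 1 Introduction

Generative modeling seeks a map that carries a simple prior to a data distribution. For directions, rotations and joint angles, this map acts on a manifold. CNFs (Chen et al., 2018) build it by integrating a vector field, so each sample travels along a curve from noise to data. The shortest curves are those of optimal transport (OT), which solves a nonlinear problem involving the whole data distribution.

Ben-Hamu et al. (2022) train CNFs by prescribing a *target path* of densities, obtained by averaging a kernel over the data. Flow Matching (Lipman et al., 2023; Chen & Lipman, 2024) obtains the flux by the same averaging. The kernel is the main design choice. Ben-Hamu et al. discuss three options on compact manifolds: the heat kernel of diffusion models, their own von Mises–Fisher (vMF) kernel, and the mixture of prior and data used by Moser Flow (Rozen et al., 2021).

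This raises a basic question: can a kernel that knows nothing about the data compete with OT on *all* data, and which kernel does best? This work answers it for the uniform prior, with cost measured by root mean square trajectory length.

(i) On every closed manifold with nonnegative Ricci curvature, Moser Flow is within a factor $C\sqrt{\log(d+1)}$ of OT for every smooth data density. This covers spheres, flat tori, rotation groups and their products. On an arbitrary closed manifold the factor is finite and depends only on the manifold (Theorem 1).

(ii) On every closed manifold, each scheme whose flux is linear in the data loses a factor $c\sqrt{\log(d+1)}$ on some data (Theorem 2). Under nonnegative Ricci curvature, the best ratio among these schemes is therefore of order exactly $\sqrt{\log(d+1)}$.

(iii) A path that ends at the data and has $C^1$ kernels before the final time has no finite ratio, in any dimension and for any choice of generating field (Theorem 3).

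So the freedom to use a path other than diffusion is worth an unbounded factor. Result (i) is also a statement about OT itself: one linear Poisson equation solves the quadratic transport problem from the uniform measure up to a factor $C\sqrt{\log(d+1)}$. To our knowledge, earlier comparisons of this flow with OT required a bound on the density. Section 4 discusses them.

## 2 Preliminaries

Throughout, $\mathcal M$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge1$, and $m$ is its normalized volume. Densities and unmarked integrals are taken with respect to $m$, and $\|\cdot\|$ is the $L^2(m)$ norm. The letters $C,c$ denote positive constants, universal unless stated otherwise.

A *data density* is a smooth $f\ge0$ with $\int f=1$. We write $W(f)=W_2(m,fm)$ for its 2-Wasserstein distance from the prior. The heat semigroup is $P_r=e^{r\Delta}$, and $f_r=P_rf$.

For $h$ of mean zero let $\|h\|_{-1}=\|\nabla\Delta^{-1}h\|$. The formula of Benamou & Brenier (2000), applied to the segment between two densities, gives
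$$W_2(fm,\tilde fm)\le2\|f-\tilde f\|_{-1}\qquad\text{if } f,\tilde f\ge\tfrac14. \tag{1}$$

A vector field $v_t$, $t\in[0,1)$, defines a CNF by $\frac{d}{dt}\phi_t=v_t(\phi_t)$, $\phi_0=\mathrm{id}$. In the lower bounds, any measurable family of locally absolutely continuous integral curves is allowed. The CNF *generates* the path $p_t$ if $\phi_{t*}m=p_tm$. The path *ends at* $f$ if $p_tm\to fm$ weakly as $t\to1$.

**Definition 1.** The trajectory length and the *length of the CNF* are
$$L(x)=\int_0^1|v_t(\phi_t(x))|\,dt,\qquad \mathcal L=\|L\|.$$

Length does not depend on the time schedule. Its square is the kinetic energy obtained when each particle follows its trajectory at constant speed. If the path ends at $f$ and $\mathcal L<\infty$, then $\phi_1=\lim_{t\to1}\phi_t$ exists almost everywhere, pushes $m$ to $fm$, and
$$W(f)\le\|\mathrm{dist}(\cdot,\phi_1(\cdot))\|\le\mathcal L. \tag{2}$$
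In terms of the *flux* $j_t=p_tv_t$, a change of variables and the chain rule give
$$\int L=\int_0^1\!\!\int|j_t|\,dt,\qquad \int_0^1\!\!\int\langle\nabla\psi,j_t\rangle\,dt=\int\psi\,(f-1). \tag{3}$$
The second identity holds for smooth $\psi$ whenever $\int L<\infty$.

## 3 Matching target paths and optimal transport

A kernel $p_t(x|y)$ with conditional flux $j_t(x|y)$ gives the target path and flux
$$p_t(x)=\int p_t(x|y)f(y)\,dm(y),\qquad j_t(x)=\int j_t(x|y)f(y)\,dm(y). \tag{4}$$

**Definition 2.** A *linear scheme* assigns to each positive data density $f$ a CNF whose path ends at $f$ and whose flux has the form (4). The kernel $j_t(x|y)\in T_x\mathcal M$ must be independent of $f$ and integrable over $[0,1]\times\mathcal M\times\mathcal M$. The *ratio* of the scheme is the supremum of $\mathcal L/W(f)$ over positive data densities $f\not\equiv1$.

Flow Matching with data-independent conditional flows of finite mean length is of this form.

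### 3.1 The mixture path

Let $u$ be the mean-zero solution of $-\Delta u=f-1$. Moser Flow is defined by
$$p_t=1-t+tf,\qquad v_t=\frac{\nabla u}{p_t}. \tag{5}$$
The field is smooth for $t<1$ and satisfies $\partial_tp_t+\operatorname{div}(p_tv_t)=0$, so it generates $p_t$. It is a linear scheme, with $j_t(x|y)=\nabla_xG(x,y)$ for the Green function $G$.

**Theorem 1.** *If $\mathrm{Ric}\ge0$, then for every data density $f$ the flow (5) satisfies*
$$W(f)\le\mathcal L\le C\sqrt{\log(d+1)}\;W(f),$$
*with $C$ universal. Without the curvature assumption, the same holds with $C$ depending only on $\mathcal M$.*

By (2), the same bound holds for the transport cost of the map $\phi_1$.

The classical estimate is $\mathcal L\le2\|\nabla u\|$. For $d\ge2$ its right side diverges as $f$ approaches a point mass. We will use this energy only for a regular part of $u$. For the remainder we use the fact that trajectories climb $u$, which limits how far they can travel where $u$ is steep.

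**Lemma 1.** *Let $u=g+w$ with $g,w\in C^1$ and $w\ge0$. Partition $\{w>0\}$ into*
$$A_0=\{w>0,\ |\nabla u|^2\le2w\},\qquad A_n=\{2^nw<|\nabla u|^2\le2^{n+1}w\}\quad(n\ge1),$$
*and let $M_n=\int_{A_n}w$. Then*
$$\mathcal L\le10\Big(\|\nabla g\|+\sum_{n\ge0}\sqrt{M_n}\Big).$$

*Proof.* Fix $k\ge0$. Let $L_k(x)$ be the length travelled during $1-2^{-k}\le t\le1-2^{-k-1}$. On this interval use the clock $ds=dt/p_t(\phi_t(x))$, with $s\in[0,\tau]$. The trajectory becomes a curve $z(s)$ with $z'=\nabla u(z)$. Since $p_t\ge1-t$, we have $\tau\le\log2<1$. Since the flow generates $p_t$, every measurable $F\ge0$ satisfies
$$\int\Big(\int_0^\tau F(z(s))\,ds\Big)dm(x)=2^{-k-1}\int F. \tag{6}$$

Fix a trajectory and evaluate all functions along it. Put
$$\mathcal E=\int_0^\tau|\nabla g|^2ds,\qquad q(s)=2w(z(s))+\int_0^s|\nabla g|^2ds'.$$
Then $q\ge0$ is nondecreasing, because
$$q'=2\langle\nabla w,\nabla u\rangle+|\nabla u-\nabla w|^2=|\nabla u|^2+|\nabla w|^2\ge|\nabla u|^2.$$
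Partition $[0,\tau]$ into $I_*=\{s:w\le\mathcal E\}$ and $I_n=\{s\notin I_*:z(s)\in A_n\}$, $n\ge0$.

**$I_*$ case.** Here $q\le3\mathcal E$. By monotonicity, $\int_{I_*}|\nabla u|^2ds\le3\mathcal E$. By Cauchy–Schwarz, the length travelled is at most $\sqrt{3\mathcal E}$.

**$n=0$ case.** The length travelled is at most $\int_{I_0}\sqrt{2w}\,ds\le(2\int_{I_0}w\,ds)^{1/2}$.

**$n\ge1$ case.** Let $\vartheta=\mathbf 1_{I_n}|\nabla u|$. On $I_n$ we have $0<q\le3w$, so $|\nabla u|^2\ge2^nq/3$ and
$$\vartheta\le\frac{q'}{|\nabla u|}\le\sqrt{3\cdot2^{-n}}\,\frac{q'}{\sqrt q}.$$
Integrating, for $s\in I_n$ we get
$$\int_0^s\vartheta\,ds'\le2\sqrt{3\cdot2^{-n}q(s)}\le6\sqrt{2^{-n}w(z(s))}.$$
Also $\vartheta\le\sqrt{2^{n+1}w}$. Hence
$$\Big(\int_0^\tau\vartheta\,ds\Big)^2=2\int_0^\tau\vartheta(s)\int_0^s\vartheta(s')\,ds'\,ds\le12\sqrt2\int_{I_n}w\,ds.$$

Adding the three cases gives
$$L_k\le\sqrt{17}\,\Big[\sqrt{\mathcal E}+\sum_{n\ge0}\Big(\int_0^\tau\mathbf 1_{A_n}w\,ds\Big)^{1/2}\Big].$$
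Minkowski's inequality and (6) yield
$$\|L_k\|\le\sqrt{17}\;2^{-(k+1)/2}\Big(\|\nabla g\|+\sum_n\sqrt{M_n}\Big).$$
Sum over $k$ and use $\sqrt{17}/(\sqrt2-1)<10$. ∎

To choose the splitting, define for $\lambda\ge1$
$$H(\lambda)=\int_0^\infty\!\!\int\min\Big(|f_r-1|,\frac{|f_r-1|^2}{\lambda}\Big)dr.$$
The next lemma needs no curvature assumption. It is proved in Appendix A using a family of obstacle problems.

**Lemma 2.** *There is a splitting as in Lemma 1 such that*
$$\|\nabla g\|^2+\int w\le4H(1),\qquad \sum_{j\ge n}M_j\le16H(2^n)\quad(n\ge1).$$

Curvature and dimension enter only through the following lemma, proved in Appendix B.

**Lemma 3.** *We have*
$$\sum_{n\ge0}H(2^n)\le C\,W(f)^2,\qquad H(4^{kd})\le\frac{C\,2^{-k}}{d}\,W(f)^2\quad(k=1,2,\dots).$$
*The constant $C$ is universal if $\mathrm{Ric}\ge0$, and depends only on $\mathcal M$ in general.*

*Proof of Theorem 1.* Apply Lemma 1 to the splitting of Lemma 2. By Lemma 3, $\|\nabla g\|+\sqrt{M_0}\le CW(f)$. We divide the other terms into two ranges.

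**$1\le n<2d$.** By Lemmas 2 and 3,
$$\sum_{n\ge1}nM_n=\sum_{n\ge1}\sum_{j\ge n}M_j\le CW(f)^2.$$
Cauchy–Schwarz gives
$$\sum_{1\le n<2d}\sqrt{M_n}\le\Big(\sum_{1\le n<2d}\frac1n\Big)^{1/2}\Big(\sum_{n\ge1}nM_n\Big)^{1/2}\le C\sqrt{\log(d+1)}\,W(f).$$

**$n\ge2d$.** For each $k\ge1$,
$$\sum_{2kd\le n<2(k+1)d}\sqrt{M_n}\le\big(2d\cdot16H(4^{kd})\big)^{1/2}\le C2^{-k/2}W(f).$$
Summing over $k$ proves the upper bound. The lower bound is (2). ∎

### 3.2 A lower bound for all linear schemes

The logarithm above came from a harmonic sum. The next theorem shows that no linear scheme avoids it.

**Theorem 2.** *On every closed connected $d$-dimensional manifold, every linear scheme has ratio at least $c\sqrt{\log(d+1)}$, with $c>0$ universal.*

We start from a periodic density with $N$ scales. Their contributions add in squares for OT, but add linearly for the flux. Here "periodic" means $2\pi$-periodic in each coordinate of $\mathbb R^d$, and a bar denotes the mean over a period. The following lemma is proved in Appendix C.

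**Lemma 4.** *Let $N\ge1$ and $d\ge16^{N+4}$. There are smooth periodic functions $F>-1$ and $\Psi$, and smooth periodic vector fields $D$ and $B$, such that:*

*(a) $\overline F=0$, $\overline D=0$, $|D|\le\sqrt N/2$, and $z\mapsto z+D(z)$ is a diffeomorphism pushing $dz$ to $(1+F)\,dz$;*

*(b) $\operatorname{div}B=0$, $|\nabla\Psi+B|\le1$, and $\overline{\Psi F}\ge N/30$.*

*Proof of Theorem 2.* By (2) the ratio is at least one, so assume $d\ge16^5$. Apply Lemma 4 with $N=\lfloor\log_{16}d\rfloor-4$.

**Random data.** Choose finitely many small disjoint geodesic balls whose union $\mathcal U$ has measure greater than $1/2$. Translated normal coordinates give an embedding $\xi:\mathcal U\to\mathbb R^d$ that changes the lengths of tangent vectors by a factor between $1/2$ and $2$. Fix $\chi\in C_c^\infty(\mathcal U)$ with $0\le\chi\le\frac12$ and $\int\chi^2\ge\frac18$.

Let $\omega=(O,\theta)$, where $O$ is a Haar-distributed orthogonal matrix and $\theta$ is independent and uniform on $[0,2\pi)^d$. For $\varepsilon>0$ put
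$$\zeta(x)=\frac{O\xi(x)}{\varepsilon}+\theta,\qquad f_\omega=1+\chi F(\zeta)-\int\chi F(\zeta).$$
We let $\varepsilon\to0$ with $\mathcal M$ and $N$ fixed. For smooth periodic $h$ and $\varphi\in C_c^\infty(\mathcal U)$, Fourier expansion and integration by parts give
$$\int\varphi\,h(\zeta)=\overline h\int\varphi+\mathcal O(\varepsilon^2), \tag{7}$$
uniformly in $\omega$. In particular, $f_\omega$ is a data density with $f_\omega\ge1/4$ for small $\varepsilon$. Part (a) of the lemma gives, for small $\varepsilon$ and all $\omega$,
$$W(f_\omega)\le2\varepsilon\sqrt N. \tag{8}$$
The details are in Appendix D.

**Removing the divergence-free part.** We claim that
$$\mathbb E\big[f_\omega(y)\,O^{\mathsf T}B(\zeta(x))\big]=0\qquad(x\in\mathcal U,\ y\in\mathcal M). \tag{9}$$
First, $\mathbb E[O^{\mathsf T}B(\zeta(x))]=\mathbb E[O^{\mathsf T}]\overline B=0$. Next, for $y\in\mathcal U$, averaging over $\theta$ gives
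$$\mathbb E\big[F(\zeta(y))\,O^{\mathsf T}B(\zeta(x))\big]=\sum_{k\in\mathbb Z^d\setminus\{0\}}\hat F(-k)\,\mathbb E\Big[O^{\mathsf T}\hat B(k)\,e^{i(O^{\mathsf T}k)\cdot(\xi(x)-\xi(y))/\varepsilon}\Big].$$
Since $\operatorname{div}B=0$, we have $k\cdot\hat B(k)=0$. Let $R$ be the orthogonal map that fixes $k$ and negates $k^\perp$. Replacing $O$ by $RO$ preserves its law and negates the $k$-th term. So every term vanishes. The constant subtracted in $f_\omega$ contributes an integral of such expressions, and (9) follows.

Let $J_\omega=\int_0^1j_t\,dt$ be the total flux of the scheme on $f_\omega$. Define a function and a one-form on $\mathcal M$ by
$$\psi_\omega=\varepsilon\chi\Psi(\zeta),\qquad \beta_\omega(V)=\chi\,B(\zeta)\cdot O\,d\xi(V).$$
By (4), (9) and Fubini's theorem, $\mathbb E\int\beta_\omega(J_\omega)=0$. This is the only use of linearity.

**Testing the flux.** By part (b), $|d\psi_\omega+\beta_\omega|\le1+\mathcal O(\varepsilon)\le2$. Using (3) and (7),
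$$2\,\mathbb E\int|J_\omega|\ge\mathbb E\int d\psi_\omega(J_\omega)=\mathbb E\int\psi_\omega(f_\omega-1)=\varepsilon\Big(\overline{\Psi F}\int\chi^2+o(1)\Big).$$
The last expansion holds for every $\omega$, so $f_\omega\not\equiv1$. Its right side is at least $\varepsilon(N/240-o(1))$. Hence, for small $\varepsilon$, some $\omega$ has
$$\mathcal L\ge\int L\ge\int|J_\omega|\ge\varepsilon N/500.$$
With (8), the ratio is at least $\sqrt N/1000$. ∎

### 3.3 Smooth target paths

The probability path divergence of Ben-Hamu et al. vanishes on every field that generates the target path, including fields whose flux is nonlinear in the data. The next theorem allows all of them.

Write $Q_th(x)=\int p_t(x|y)h(y)\,dm(y)$. Call the kernel *smoothing* if:

(i) $p_0(x|y)\equiv1$, and each $p_t(\cdot|y)$ is a probability density;

(ii) $p_t(\cdot|\cdot)\in C^1(\mathcal M\times\mathcal M)$ for each $t<1$;

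(iii) the path $Q_tf$ ends at $f$ for every positive data density $f$.

**Theorem 3.** *For every smoothing kernel on a closed connected manifold and every $R>0$, there is a positive data density $f\not\equiv1$ such that every CNF generating $Q_tf$ has $\mathcal L\ge R\,W(f)$.*

The reason is that a smoothing kernel treats widely separated frequencies at separate times.

*Proof.* For $h$ of mean zero let $\|h\|_*=\sup\{\int\psi h:\operatorname{Lip}\psi\le1\}$. For times $t_1<\dots<t_{N+1}<1$, any generating CNF satisfies
$$\mathcal L\ge\int L\ge\sum_{k=1}^N\|Q_{t_{k+1}}f-Q_{t_k}f\|_*. \tag{10}$$

Fix a nonconstant smooth $\varphi$ with $|\nabla\varphi|\le1$. Put
$$\alpha=\tfrac14\|\nabla\varphi\|^2,\qquad \psi_n=n^{-1}\sin(n\varphi),\qquad h_n=-\Delta\psi_n.$$
Then $|\nabla\psi_n|\le1$ and $\nabla\psi_n\to0$ weakly in $L^2$. We use three facts.

* For large $n$, $\|h_n\|_*\ge\|\nabla\psi_n\|^2=2\alpha+\frac12\int\langle\nabla\varphi,\nabla\psi_{2n}\rangle\ge\alpha$.
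* For fixed $t<1$, the function $Q_th_n(x)=\int\langle\nabla_yp_t(x|y),\nabla\psi_n(y)\rangle\,dm(y)$ tends to zero pointwise and boundedly. So $\|Q_th_n\|_*\to0$ as $n\to\infty$.
* For fixed $n$, $\|Q_th_n-h_n\|_*\to0$ as $t\to1$. Indeed, $h_n$ is a multiple of a difference of positive data densities, and weak convergence on $\mathcal M$ implies $W_1$ convergence.

Fix $N$ and set $t_1=0$. For $k=1,\dots,N$, first choose $n_k$ so large that $\|h_{n_k}\|_*\ge\alpha$ and
$$\|Q_{t_i}h_{n_k}\|_*\le\frac{\alpha}{4N}\quad(i\le k),\qquad \Big|\int\langle\nabla\psi_{n_i},\nabla\psi_{n_k}\rangle\Big|\le\frac1N\quad(i<k).$$
Then choose $t_{k+1}\in(t_k,1)$ with $\|Q_{t_{k+1}}h_{n_i}-h_{n_i}\|_*\le\alpha/(4N)$ for all $i\le k$.

Let $h=\sum_{k=1}^Nh_{n_k}$, so $\|h\|_{-1}^2\le2N$. In the norm $\|\cdot\|_*$, each $Q_{t_k}h$ lies within $\alpha/4$ of $\sum_{i<k}h_{n_i}$. Hence
$$\|Q_{t_{k+1}}h-Q_{t_k}h\|_*\ge\alpha/2.$$
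Choose $\delta>0$ with $f_\pm=1\pm\delta h\ge1/4$. By the triangle inequality, the sum in (10) is at least $\delta N\alpha/2$ for one of the two signs. By (1), $W(f_\pm)\le2\delta\sqrt{2N}$. The ratio is therefore at least $\alpha\sqrt N/6$, and $N$ is arbitrary. ∎

The proof uses only times up to $t_{N+1}<1$, and $W_2(m,(Q_Tf)m)\to W(f)$ as $T\to1$. So if the path is stopped at time $T$ and compared with OT to its own endpoint, its worst-case ratio tends to infinity as $T\to1$.

## 4 Previous works

### 4.1 Relations to Moser Flow and linearized transport

The flow (5) is due to Moser (1965) and Dacorogna & Moser (1990). Rozen et al. (2021) turned it into a generative model with a learned flux. Theorem 1 concerns the gradient flux.

Peyre (2018) used the mixture path to prove $W(f)\le2\|f-1\|_{-1}$, and his argument also bounds $\mathcal L$. In the other direction, $\|f-1\|_{-1}\le\|f\|_\infty^{1/2}W(f)$ when $\mathrm{Ric}\ge0$ (Loeper, 2006; Peyre, 2018). Together these give the ratio $2\|f\|_\infty^{1/2}$. For a vMF density in fixed dimension it grows like $\kappa^{d/4}$ with the concentration $\kappa$. Theorem 1 removes all dependence on $f$. Ambrosio et al. (2019) apply the same linearization to random matching after smoothing the data.

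For atomic data the flow becomes gravitational allocation, studied for random point sets by Nazarov et al. (2007), Chatterjee et al. (2010) and Holden et al. (2021). The occupation identity (6) is known; see Santambrogio (2014) and Holden et al. (2021). Using the monotonicity of the potential to control trajectories is also familiar from that literature.

The obstacle problem in Appendix A is partial balayage (Gustafsson & Sakai, 1994). Its use as a dimension-free substitute for the Calderón–Zygmund decomposition follows an idea of Ouyang et al. (2026), cited here from memory. No result of that paper is used.

### 4.2 Relations to diffusion and Flow Matching

Khrulkov et al. (2023) observed that the diffusion encoder is numerically close to the OT map. Lavenant & Santambrogio (2022) showed that the two can differ. Those works concern endpoints, whereas Theorem 3 concerns the distance travelled between them.

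Shaul et al. (2023) minimize kinetic energy among Gaussian paths for given data. Tsimpos et al. (2026) study when exactly straight flows can be built from unpaired samples. Here the comparison is with the true OT cost, uniformly over the data and among all linear schemes. This viewpoint comes from oblivious routing in networks (Räcke, 2002), where the analogue of (5) is electrical routing (Kelner & Maymounkov, 2011).

## 5 Examples

### 5.1 Spheres and their products

Products of round spheres have $\mathrm{Ric}\ge0$, whatever their radii. Their best ratio among linear schemes is thus of order $\sqrt{\log(d+1)}$. Theorem 1 applies to any vMF kernel density estimate, uniformly in the sample size and the concentration.

The heat kernel at time $(1-t)/t$ is smoothing. So is the vMF kernel with concentration $t/(1-t)$. Both have infinite ratio by Theorem 3, under any time schedule. For the path of Ben-Hamu et al., which stops at concentration $\kappa_1$, the worst-case ratio tends to infinity with $\kappa_1$.

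### 5.2 Gravitational allocation

**Corollary 1.** *Let $\mu=\sum_ia_i\delta_{y_i}$ be any finitely supported probability measure on the round sphere $\mathcal S^d$, $d\ge2$. Let $L(x)$ be the length of the maximal forward gradient line of $\sum_ia_iG(\cdot,y_i)$ from $x$. Then*
$$\|L\|\le C\sqrt{\log(d+1)}\,W_2(m,\mu).$$

*Proof.* Replace each atom by a smooth radial bump of equal mass in a cap of radius $\delta$. This changes $W_2$ by at most $\delta$. By radial symmetry and the divergence theorem, it does not change $\nabla u$ outside the caps. There $f=0$, so the flow (5) follows the original gradient line, with $s=-\log(1-t)$, until it meets a cap. Theorem 1 bounds the length of this part. Let $\delta\downarrow0$ and use monotone convergence. ∎

For $n$ independent uniform points on $\mathcal S^2$, we have $\mathbb EW_2^2=\mathcal O(\log n/n)$ (Ambrosio et al., 2019). Hence $\mathbb E\int L^2=\mathcal O(\log n/n)$. This is a second-moment version of the first-moment bound of Holden et al. (2021).

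## 6 Limitations and Future Work

The results concern exact fields and the uniform prior on closed manifolds. They do not address learning error or the number of solver steps. In particular, the field (5) can be very large, and the numerical difficulties of Moser Flow in high dimension remain.

Theorem 2 requires a flux that is linear in the data, so it does not cover data-dependent couplings. Both lower bounds concern length rather than endpoint displacement. We do not know whether the endpoint map of (5) has a dimension-free ratio, or whether Theorem 1 has an analogue for the Gaussian prior.

## 7 Conclusions

On closed manifolds with nonnegative Ricci curvature and uniform prior, the best worst-case ratio of trajectory length to OT among linear schemes is of order $\sqrt{\log(d+1)}$. The mixture path with its gradient flux attains this order. Smoothing kernels, including the heat and vMF kernels, attain no finite ratio.

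## A Proof of Lemma 2

For $\lambda\ge1$, let $w_\lambda$ minimize
$$\tfrac12\|\nabla(u-w)\|^2+\lambda\int w\qquad\text{over } w\in H^1(\mathcal M),\ w\ge0.$$
A minimizer exists because the functional is convex, continuous and coercive on this cone. Put
$$g_\lambda=u-w_\lambda,\qquad b_\lambda=-\Delta g_\lambda,\qquad \Omega_\lambda=\{w_\lambda>0\}.$$

We use the standard interior regularity of obstacle problems with smooth data: $w_\lambda\in W^{2,p}$ for all $p<\infty$, and hence $w_\lambda\in C^1$ (Kinderlehrer & Stampacchia, 1980, Chapter IV). The first variation gives $b_\lambda\le\lambda$, with equality on $\Omega_\lambda$. Outside $\Omega_\lambda$ we have $\nabla w_\lambda=0$, and $\Delta w_\lambda=0$ almost everywhere, so $b_\lambda=f-1\ge-1$. Thus, almost everywhere,
$$|b_\lambda|\le\lambda,\qquad b_\lambda+1\ge\lambda\mathbf 1_{\Omega_\lambda}. \tag{11}$$
Define $K(\lambda)=\int w_\lambda+\lambda^{-1}\|\nabla g_\lambda\|^2$. Then
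$$\int b_\lambda u=\int b_\lambda w_\lambda+\int b_\lambda g_\lambda=\lambda K(\lambda). \tag{12}$$

**Bounding $K$.** Since $u=2\int_0^\infty(f_{2r}-1)\,dr$ and $P_r$ is symmetric,
$$\lambda K(\lambda)=\int_0^\infty\!\!\int2(P_rb_\lambda)(f_r-1)\,dr.$$
By (11), $|P_rb_\lambda|\le\lambda$. For $|a|\le\lambda$ and real $z$,
$$2az\le a^2+2\min(z^2,\lambda|z|),$$
as one sees by separating $|z|\le\lambda$ from $|z|>\lambda$. The spectral theorem gives
$$\int_0^\infty\|P_rb_\lambda\|^2dr=\tfrac12\|\nabla g_\lambda\|^2\le\tfrac12\lambda K(\lambda).$$
Therefore $\lambda K(\lambda)\le\frac12\lambda K(\lambda)+2\lambda H(\lambda)$, that is,
$$K(\lambda)\le4H(\lambda). \tag{13}$$
Choose $g=g_1$ and $w=w_1$. The first claim is (13) with $\lambda=1$.

**Bounding the tail.** Let $E=\{|\nabla u|^2>\lambda w\}$. Outside $\Omega_\lambda$ we have $\nabla u=\nabla g_\lambda$, so
$$\int_{E\setminus\Omega_\lambda}w\le\lambda^{-1}\|\nabla g_\lambda\|^2\le K(\lambda).$$
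For the part in $\Omega_\lambda$, use (11), (12) and $w=u-g_1$:
$$\lambda\int_{\Omega_\lambda}w\le\int(b_\lambda+1)w=\lambda K(\lambda)-\int\langle\nabla g_\lambda,\nabla g_1\rangle+\int w\le\tfrac32\lambda K(\lambda)+K(1).$$
The definition of $H$ gives $H(1)/\lambda\le H(\lambda)$. Hence
$$\int_Ew\le3K(\lambda)+K(1)/\lambda\le16H(\lambda).$$
For $\lambda=2^n$ with $n\ge1$, the left side equals $\sum_{j\ge n}M_j$. ∎

## B Proof of Lemma 3

Let $\eta(z)=z\log z-z+1\ge0$, and define
$$\mathrm{Ent}(f_r)=\int\eta(f_r),\qquad S=\int_0^\infty\mathrm{Ent}(f_r)\,dr,\qquad T(\lambda)=\int_0^\infty\!\!\int_{\{f_r>\lambda\}}f_r\,dr.$$

**Elementary bounds.** We have $\eta(z)\ge(z-1)^2/4$ on $[0,2]$, and $\eta(z)\ge\frac14z\log z$ for $z\ge2$. Put $a=|z-1|$. The sum $\sum_{n\ge0}\min(a,2^{-n}a^2)$ is at most $2a^2$ if $z\le2$. If $z>2$ it is at most $a(3+\log_2a)\le4z\log_2z$. Consequently
$$\sum_{n\ge0}H(2^n)\le24S,\qquad T(\lambda)\le\frac{4S}{\log\lambda}\quad(\lambda\ge2). \tag{14}$$
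Let $\lambda\ge2$. If $z\le\lambda$, then $a^2/\lambda^2\le\min(a,a^2)/\lambda$. If $z>\lambda$, then $a\le z$. Hence
$$H(\lambda^2)\le H(1)/\lambda+T(\lambda).$$
Take $\lambda=2^{kd}$ and note that $2^{-kd}\le2^{-k}/d$. It now suffices to prove
$$S\le CW(f)^2,\qquad T(2^{kd})\le C\,2^{-k}S/d. \tag{15}$$

For the first inequality we use the evolution variational inequality for the heat flow (Daneri & Savaré, 2008). With comparison measure $m$, it states that if $\mathrm{Ric}\ge-R_0$, where $R_0\ge0$, then for almost every $r$
$$\frac{d}{dr}\,\frac12W(f_r)^2\le\frac{R_0}{2}W(f_r)^2-\mathrm{Ent}(f_r). \tag{16}$$

**$\mathrm{Ric}\ge0$ case.** Integrating (16) with $R_0=0$ gives $S\le\frac12W(f)^2$.

The Harnack inequality of Li & Yau (1986) states that, for $a>1$ and $h=(a-1)r$,
$$f_r(x)\le a^{d/2}\exp\Big(\frac{\mathrm{dist}(x,y)^2}{4h}\Big)f_{ar}(y).$$
Laplacian comparison gives $\Delta\,\mathrm{dist}(x,\cdot)^2\le2d$ in the sense of distributions. So $y\sim P_h(x,\cdot)$ has $\mathbb E\,\mathrm{dist}(x,y)^2\le2dh$. With probability at least $1/2$, the exponential factor is at most $e^d$. Therefore
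$$\mathbf 1_{\{f_r>e^{2d}a^{d/2}\}}\le2P_h\mathbf 1_{\{f_{ar}>e^d\}}.$$
Multiply by $f_r$, integrate over $\mathcal M$, and use the symmetry of $P_h$ and $P_hf_r=f_{ar}$. Integrating in $r$ and applying (14) gives
$$T(e^{2d}a^{d/2})\le\frac2a\,T(e^d)\le\frac{8S}{ad}.$$
Thus $T(\lambda)\le C\lambda^{-2/d}S/d$ for $\lambda>e^{2d}$. For $2^d\le\lambda\le e^{2d}$ the same bound follows directly from (14). Taking $\lambda=2^{kd}$ proves (15).

**General case.** Constants now depend on $\mathcal M$. From (16),
$$\int_0^1\mathrm{Ent}(f_r)\,dr\le\tfrac12e^{R_0}W(f)^2.$$
Entropy is nonincreasing along the heat flow. The logarithmic Sobolev inequality on a closed connected manifold (Rothaus, 1981) gives $\mathrm{Ent}(f_{1+r})\le e^{-cr}\mathrm{Ent}(f_1)$. Hence $S\le CW(f)^2$.

By the Harnack and heat kernel bounds of Li & Yau (1986), and Laplacian comparison, there is $C_0\ge1$ such that
$$\sup f_r\le C_0\max(1,r^{-d/2}),\qquad \int\mathrm{dist}(x,y)^2P_h(x,dy)\le C_0h,$$
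and, for $a>1$, $ar\le1$ and $h=(a-1)r$,
$$f_r(x)\le C_0\,a^d\exp\Big(\frac{\mathrm{dist}(x,y)^2}{2h}\Big)f_{ar}(y).$$
Put $C_1=2C_0e^{C_0}$. As before,
$$\mathbf 1_{\{f_r>C_1a^d\}}\le2P_h\mathbf 1_{\{f_{ar}>2\}}$$
when $ar\le1$. When $ar>1$ the left side vanishes, by the bound on $\sup f_r$. So $T(C_1a^d)\le2T(2)/a$. With (14), this gives $T(\lambda)\le CS\lambda^{-1/d}$ for all $\lambda\ge2$, which proves (15). ∎

## C Proof of Lemma 4

Choose disjoint sets of coordinates $\mathcal I_k$ of size $16^k$, for $k=4,\dots,N+3$. Define
$$\rho_r(z)=\prod_k\prod_{i\in\mathcal I_k}\big(1+a_k(r)\cos4^kz_i\big),\qquad a_k(r)=\tfrac12e^{-16^kr}.$$
This is a positive periodic solution of the heat equation with mean one. Set $F=\rho_0-1$.

**Part (a).** Consider the map that sends $z_i$ to $z_i+\frac12 4^{-k}\sin4^kz_i$ for $i\in\mathcal I_k$ and fixes the remaining coordinates. It is a diffeomorphism with Jacobian determinant $\rho_0$. Write its inverse as $z+D(z)$. This inverse pushes $dz$ to $\rho_0\,dz$. The field $D$ is periodic and odd, so $\overline D=0$. Also
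$$|D|^2\le\sum_k16^k\cdot\tfrac14\,16^{-k}=N/4.$$

**Part (b).** Let $U=\int_0^\infty(\rho_r-1)\,dr$, so that $-\Delta U=F$. Let $e_k(z)$ have coordinates $-4^{-k}\sin4^kz_i$ for $i\in\mathcal I_k$, and zero otherwise. Then $|e_k|\le1$, and for every $r$
$$e_k\cdot\nabla\rho_r=a_k(r)\,\rho_r\,Y_k\ge0,\qquad Y_k=\sum_{i\in\mathcal I_k}\frac{\sin^24^kz_i}{1+a_k(r)\cos4^kz_i}. \tag{17}$$
Regard $\rho_r$ as a probability density on the torus, under which the coordinates are independent. Then $0\le Y_k\le2\cdot16^k$ and $\mathbb E_{\rho_r}Y_k=16^k/2$.

The statistic $Z_k=16^{-k}\sum_{i\in\mathcal I_k}\cos4^kz_i$ has mean $a_k(r)/2$ and variance at most $16^{-k}$. The sets
$$E_k=\{Z_k>0.05,\ \ Z_j\le0.05\text{ for all }j>k\}$$
are pairwise disjoint.

Suppose $\frac12 16^{-k}\le r\le16^{-k}$. Then $\mathbb E_{\rho_r}Z_k\ge1/(4e)>0.09$, while $\mathbb E_{\rho_r}Z_j\le e^{-8}/4<0.01$ for $j>k$. By Chebyshev's inequality, the complement of $E_k$ has probability at most $625\sum_{j\ge4}16^{-j}<1/20$. Hence
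$$\mathbb E_{\rho_r}[\mathbf 1_{E_k}Y_k]\ge0.4\cdot16^k.$$
On $E_k$ use $|\nabla U|\ge e_k\cdot\nabla U$. By (17) we may discard all other values of $r$, which gives
$$\overline{\mathbf 1_{E_k}|\nabla U|}\ge\frac{16^{-k}}{2}\cdot\frac1{2e}\cdot0.4\cdot16^k=\frac1{10e}>\frac1{30}.$$
Summing over $k$ gives $\overline{|\nabla U|}>N/30$.

For small $\delta>0$, the smooth field $V=\nabla U/\sqrt{|\nabla U|^2+\delta}$ therefore has $|V|\le1$ and $\overline{V\cdot\nabla U}\ge N/30$. Take its periodic Helmholtz decomposition $V=\nabla\Psi+B$, with $\operatorname{div}B=0$. Then
$$\overline{\Psi F}=\overline{\nabla\Psi\cdot\nabla U}=\overline{V\cdot\nabla U}\ge N/30.\qquad∎$$

## D Additional details for the proof of Theorem 2

We prove (8). For small $\varepsilon$, define on the support of $\chi$
$$\Sigma(x)=\xi^{-1}\big(\xi(x)+\varepsilon O^{\mathsf T}D(\zeta(x))\big).$$
Let $\tilde f$ be the density of $(1-\chi)m+\Sigma_*(\chi m)$. Then $\tilde f\ge1/2$. Since $\mathrm{dist}(x,\Sigma(x))\le2\varepsilon\sup|D|$, we have $W(\tilde f)\le\varepsilon\sqrt N$.

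Write $m=\nu\,d\xi$ in the coordinates $\xi$. In these coordinates $\Sigma$ is the restriction of a diffeomorphism of $\mathbb R^d$ that pushes $d\xi$ to $(1+F(\zeta))\,d\xi$. So the density of $\Sigma_*(\chi m)$ with respect to $m$ is
$$(1+F(\zeta))\,\frac{(\chi\nu)\circ\Sigma^{-1}}{\nu}=\chi\,(1+F(\zeta))+\mathcal O(\varepsilon).$$
Thus $h_\varepsilon=(\tilde f-f_\omega)/\varepsilon$ has mean zero and is uniformly bounded.

For smooth $\varphi$, Taylor's formula, (7) and $\overline D=0$ give
$$\int\varphi\,(\tilde f-1)=\int\chi\,(\varphi\circ\Sigma-\varphi)=\mathcal O(\varepsilon^2).$$
Likewise, (7) and $\overline F=0$ give $\int\varphi\,(f_\omega-1)=\mathcal O(\varepsilon^2)$. Both estimates are uniform in $\omega$.

Hence $h_\varepsilon\to0$ weakly in $L^2$ along any choice $\omega=\omega(\varepsilon)$. The operator $\nabla\Delta^{-1}$ is compact on mean-zero $L^2$ functions, so $\|h_\varepsilon\|_{-1}\to0$ uniformly in $\omega$. By (1),
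$$W(f_\omega)\le W(\tilde f)+2\varepsilon\|h_\varepsilon\|_{-1}\le\varepsilon\sqrt N+o(\varepsilon),$$
which proves (8). ∎
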